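# State Compression of Nearly Low-Rank Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods treat a Markov chain as nearly low-rank when at most $r$ singular values of its transition matrix exceed a small level $\varepsilon$. Truncating the SVD then gives an accurate matrix of rank $r$, but usually not a Markov chain. We determine how large a Markov model must be to approximate such a chain within $\delta$ in operator norm. There are thresholds $\theta_1(\delta)>\theta_2(\delta)>\cdots$, given by a scalar moment problem, such that the worst-case size is $\exp(\Theta(r^{1/k}))$ whenever $\theta_{k+1}(\delta)<\varepsilon<\theta_k(\delta)$. The answer is the same whether size means rank, nonnegative rank, or number of aggregated states. The upper bound is attained by a spectral refinement method that needs neither reversibility nor a planted partition, and that can be run on a single trajectory.

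## 1 Introduction

A reduced model of a large stochastic system is most useful when it is itself a stochastic system. It can then be simulated and iterated, and its coordinates can be read as states.

Zhang and Wang [1] describe a hierarchy of reduced Markov models: chains of small rank, membership models of small nonnegative rank, and aggregatable chains. They also estimate the leading singular subspaces of chains that are only *nearly* low-rank, and they cluster the resulting features on taxi data. Their clustering guarantees assume that an exact aggregation or lumpable partition exists. They also note that restoring nonnegativity after truncating the SVD can destroy low rank.

This suggests a question. *Is a nearly low-rank Markov chain near a low-rank Markov chain, and does it have a small approximate state aggregation?* Suppose that $\sigma_{r+1}(P)\le\varepsilon$. Among real matrices, rank $r$ achieves error $\varepsilon$. We allow a larger error $\delta$ and ask for the smallest Markov model that achieves it. We obtain three results.

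1. *A subexponential upper bound.* If $\varepsilon<\theta_k(\delta)$, then $P$ is within $\delta$ of an aggregatable chain with $\exp(O(r^{1/k}))$ blocks, regardless of the number of states. Here $\theta_k(\delta)=\delta^k$ for even $k$. For example, $\varepsilon<\delta^2$ gives $\exp(O(\sqrt r))$ blocks.

2. *A matching lower bound.* If $\varepsilon>\theta_{k+1}(\delta)$, there are symmetric chains for which every Markov approximation has rank $\exp(\Omega(r^{1/k}))$. In particular, when $\delta<\sqrt\varepsilon$, nonnegativity alone raises the required rank from $r$ to $\exp(\Omega(r))$.

3. *Compression from data.* The upper bound can be achieved from one trajectory. When the invariant distribution is balanced and the mixing time is bounded, the required length is nearly linear in the number of states.

**Outline.** Section 2 discusses earlier work. Section 3 defines the models and the thresholds. Section 4 gives the method and the two bounds, and Section 5 treats trajectories. All proofs are in the supplement.

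**Notations.** The state space $\Omega$ has $p$ elements, and $P$ is a transition matrix with a strictly positive invariant distribution $\pi$. For a function $u$ from $\Omega$ to a Hilbert space with norm $|\cdot|$, put $\|u\|^2=\sum_x\pi_x|u(x)|^2$. Matrices act by $(Pu)(x)=\sum_yP_{xy}u(y)$.

The operator norm $\|\cdot\|$, the singular values $\sigma_i$, and the adjoint $P^*$ refer to $L^2(\pi)$, with $\sigma_i=0$ for $i>p$. For uniform $\pi$ they are the usual matrix notions. The matrix $P^*$ is the time reversal of $P$, and $\|P\|=\|P^*\|=1$.

For a partition $\mathcal G$ of $\Omega$ with $|\mathcal G|$ blocks, $\Pi_{\mathcal G}$ denotes conditional expectation under $\pi$. It is both an orthogonal projection and a transition matrix. We write $\cos(a,b)=\langle a,b\rangle/(|a||b|)$, interpreted as $0$ if either vector vanishes. Logarithms are natural.

## 2 Related Literature

Much of the statistical work on state compression estimates a structure that is assumed to be present. Examples are low rank [1, 2], a membership model [3], and a block partition [4]. Duan et al. [5] compute approximations of small nonnegative rank by regularized optimization. Löffler and Picard [6] estimate operators with decaying singular values by spectral thresholding. We ask instead whether spectral decay forces a small Markov model to exist.

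The closest results are regularity lemmas for graphs of low threshold rank, which extend the weak regularity lemma of Frieze and Kannan [7]. Oveis Gharan and Trevisan [8] show that a graph with at most $r$ normalized eigenvalues of modulus above $\delta/2$ is within $\delta$, in normalized cut norm, of a signed sum of $O(r/\delta^2)$ cut matrices. The associated partition has $2^{O(r/\delta^2)}$ blocks. Bodwin and Vempala [9] place this in a general framework. We use the stronger operator norm and allow nonreversible chains. We show that lowering the spectral threshold makes the partition subexponential in $r$, and we locate every change of exponent. We know of no earlier subexponential bound for a fixed positive threshold.

Sarich, Noé and Schütte [10] bound the error of a Markov state model in terms of how well a given partition approximates the leading eigenfunctions. Higher-order Cheeger inequalities [11] and the structure theorem for spectral clustering [12] relate partitions to eigenvalues close to one. Our theorem needs no such eigenvalues.

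Several ingredients of the proof are borrowed.

- Passing from correlation along an edge to correlation between independent states is due to Barak, Raghavendra and Steurer [13].
- Buhai, Hua, Steurer and Vári-Kakas [14] compare the numbers of eigenvalues below $-\tau$ and above any level smaller than $\tau^2$. Their squaring argument is the precedent for our use of tensor powers.
- We use the energy increment of [7], Blackwell's approachability argument [15], and rounding through basic solutions as in [16].
- The lower bound uses mixtures of the standard noise operators on the cube [17].

The new steps are a tensor lifting that loses nothing in the threshold, and a multiscale clustering argument that converts it into a partition of optimal size.

## 3 Reduced Models and Spectral Thresholds

Following [1], the rank and nonnegative rank of a chain are those of its transition matrix. A chain is $K$-aggregatable if its transition matrix has at most $K$ distinct rows. We also use a more restrictive model.

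**Definition 1 (Block Chain).** A transition matrix $Q$ with invariant distribution $\pi$ is a block chain on $\mathcal G=\{\Omega_1,\dots,\Omega_K\}$ if $Q=\Pi_{\mathcal G}Q\Pi_{\mathcal G}$. Equivalently, for some $K\times K$ transition matrix $\bar Q$,
$$Q_{xy}=\bar Q_{ab}\,\frac{\pi_y}{\pi(\Omega_b)},\qquad x\in\Omega_a,\ y\in\Omega_b .$$

A block chain is aggregatable and lumpable, and so is its time reversal. For uniform $\pi$ it has the form of the matrix $\mathbf P_1$ in [1, Proposition 4].

**Definition 2 (Compression Numbers).** Consider all transition matrices $Q$ with $\|P-Q\|\le\delta$. Let $N_{\rm rank}(P,\delta)$ and $N_+(P,\delta)$ be their smallest rank and smallest nonnegative rank. Let $N_{\rm agg}(P,\delta)$ and $N_{\rm blk}(P,\delta)$ be the smallest numbers of blocks among aggregatable chains and block chains, respectively. For each of the four, put
$$N_\bullet(r,\varepsilon,\delta)=\sup\{N_\bullet(P,\delta):\ P\text{ ergodic},\ \sigma_{r+1}(P)\le\varepsilon\},$$
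where the number of states is unrestricted.

The models are nested, so
$$N_{\rm rank}\le N_+\le N_{\rm agg}\le N_{\rm blk}.\tag{1}$$
If $\delta<\varepsilon<1$, all four suprema are infinite, as $P=\varepsilon I+(1-\varepsilon)\mathbf 1\pi^\top$ shows. For $\varepsilon<\delta$ they are governed by the following numbers.

**Definition 3 (Moment Thresholds).** For $k\ge1$ and $0<\delta<1$, let
$$\theta_k(\delta)=\inf\Big\{\max_{j\ge k}|\mathbb ET^j|:\ T\text{ a random variable in }[-1,1],\ \mathbb ET\ge\delta\Big\}.$$

The maximum is attained at $j=k$ or $j=k+1$, because an even moment of $T$ dominates all later moments in absolute value.

**Proposition 1 (Values of the Thresholds).** *The infimum is attained, and $\theta_k$ is continuous and nondecreasing on $(0,1)$. Moreover:*

1. *If $k=1$ or $k$ is even, then $\theta_k(\delta)=\delta^k$.*
2. *If $k\ge3$ is odd, then $\delta^{k+1}<\theta_k(\delta)\le\delta^k$. If also $\delta\le1/3$, then $\theta_k(\delta)\le16\,\delta^{k+1}$.*

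Thus $\theta_k(\delta)$ decreases strictly from $\delta$ to $0$ as $k$ grows. For odd $k\ge3$ and small $\delta$, it is much smaller than $\delta^k$.

## 4 Optimal Compression of Nearly Low-Rank Chains

### 4.1 A Spectral Refinement Method

Fix integers $r,k\ge1$ and numbers $\beta\in(0,1)$ and $\eta>0$. Our only assumption is
$$\sigma_{r+1}(P)\le\theta_k(\beta)-2\eta.\tag{2}$$
This forces $\eta<1/2$. Put
$$\Lambda=\big(k+\log(1/\eta)\big)\,\big(r/\eta^4\big)^{1/k}.$$

The method repeatedly clusters the leading features of the part of $P$ that the current partition fails to explain.

> **Algorithm 1: Spectral Refinement**
>
> **Input:** $P,\pi,r,k,\beta,\eta$, and $\gamma\in(0,1/4]$.
>
> Start from the one-block partition $\mathcal G$. Repeat the following $\lceil4\gamma^{-2}\log(1/\gamma)\rceil$ times.
>
> 1. Let $S$ be the span of the left singular functions of $P-\Pi_{\mathcal G}P$ whose singular values exceed $\beta+2\gamma$. Stop if $S=\{0\}$.
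> 2. By the construction in Lemma 4, find a partition $\mathcal H$ such that $\|g-\Pi_{\mathcal H}g\|^2\le(1-\gamma^2/2)\|g\|^2$ for all $g\in S$.
> 3. Replace $\mathcal G$ by the common refinement of $\mathcal G$ and $\mathcal H$.
>
> **Output:** $\mathcal G$ and the aggregatable chain $\Pi_{\mathcal G}P$.

A second run, on the time reversal of the output, produces a block chain. For fixed $k,\beta,\eta,\gamma$, the two runs use a number of real arithmetic operations and SVDs that is polynomial in $p$. No exact solution of a $K$-means problem is needed.

### 4.2 Upper Bound

**Theorem 1 (Upper Bound).** *Suppose that (2) holds and $\beta<\delta<1$. Then two runs of Algorithm 1 produce a block chain $Q$ with $\|P-Q\|\le\delta$ whose number of blocks $K$ satisfies*
$$\log K\le C\,\big(k+\log(1/\eta)\big)\,\big(r/\eta^4\big)^{1/k}.$$
*The constant $C$ depends only on $\delta-\beta$.*

The proof uses the nonnegativity of $P$ as follows. If a vector of features is correlated across a transition, then so is one of its tensor powers of order at least $k$, by an amount $\theta_k(\beta)$. That amount exceeds the spectral tail, so the tensor power has a substantial component along the top $r$ singular functions. Consequently the features cannot be spread evenly over many more than $r^{1/k}$ directions. Each bit of a suitable cluster label then explains a fraction of order $r^{-1/k}$ of their energy.

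**Remark 1 (Markov features cluster).** Let $g$ lie in the span of the left singular functions of $P$ with singular values at least $\lambda$. Then $g=Pg'$ with $\|g'\|\le\|g\|/\lambda$, and $Qg'$ is constant on blocks. So $g$ is within $(\delta/\lambda)\|g\|$ of a block-constant function. If there are $m$ such singular functions, their $\pi$-weighted $K$-means objective is at most $m\delta^2/\lambda^2$. The same holds for the right singular functions. This gives a guarantee for clustering Markov features when no true partition exists.

**Remark 2 (Regularity).** For all $A,B\subseteq\Omega$,
$$\Big|\sum_{x\in A,\,y\in B}\pi_x(P_{xy}-Q_{xy})\Big|\le\delta\sqrt{\pi(A)\pi(B)}.$$
So Theorem 1 contains a weak regularity lemma with $\exp(O(r^{1/k}))$ parts.

**Remark 3 (Choice of norm).** No such result holds in total variation. The random walk on a good expander of large fixed degree $D$ has $\sigma_2\le\varepsilon$. By Lemma 5, a chain of rank $K$ started from the uniform distribution steps along an edge of this graph with probability at most $DK/p$.

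### 4.3 Lower Bound and the Optimal Exponent

**Theorem 2 (Lower Bound).** *Let $0<\delta<\rho<1$, $k\ge1$, and $r\ge e^k$. There is a symmetric transition matrix $P$ with positive entries such that $\sigma_{r+1}(P)\le\theta_{k+1}(\rho)$ and*
$$\log N_{\rm rank}(P,\delta)\ge\frac{(\rho-\delta)^2}{4e}\,k\,r^{1/k}.$$

The approximating chain in Theorem 2 need not be reversible or preserve $\pi$. The two theorems bound opposite ends of (1), and together they give the main result.

**Corollary 1 (Optimal Exponent).** *Fix $\delta\in(0,1)$, $k\ge1$, and $\varepsilon$ with $\theta_{k+1}(\delta)<\varepsilon<\theta_k(\delta)$. For each of the four compression numbers,*
$$\log N_\bullet(r,\varepsilon,\delta)\asymp r^{1/k}\qquad(r\to\infty),$$
*with constants depending only on $\varepsilon$ and $\delta$.*

The first four regimes are as follows.

| Spectral tail | Size of the best Markov model, in the worst case |
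|---|---|
| $\delta^2<\varepsilon<\delta$ | $\exp(\Theta(r))$ |
| $\theta_3(\delta)<\varepsilon<\delta^2$ | $\exp(\Theta(r^{1/2}))$ |
| $\delta^4<\varepsilon<\theta_3(\delta)$ | $\exp(\Theta(r^{1/3}))$ |
| $\theta_5(\delta)<\varepsilon<\delta^4$ | $\exp(\Theta(r^{1/4}))$ |

Both theorems are uniform in $k$, so they also apply when the tail shrinks with $r$.

**Corollary 2 (Polynomial Compression).** *Fix $\delta\in(0,1)$ and a sequence $\varepsilon_r\in(0,1)$. Then $N_\bullet(r,\varepsilon_r,\delta)=r^{O(1)}$ as $r\to\infty$ if and only if $\varepsilon_r\le r^{-c}$ for some $c>0$ and all large $r$.*

## 5 Compression from a Trajectory

Let $X_0,\dots,X_n$ be a trajectory of an ergodic chain $P$ with mixing time $\tau_*$. Close it into a loop by setting $X_{n+1}=X_0$, and define
$$\tilde F_{xy}=\frac1{n+1}\sum_{t=0}^n1_{\{X_t=x,\,X_{t+1}=y\}}.$$
The row and column marginals of $\tilde F$ are the same distribution $\tilde\pi$. Once every state has been visited, $\tilde P={\rm diag}(\tilde\pi)^{-1}\tilde F$ is a transition matrix with invariant distribution $\tilde\pi$, so Algorithm 1 applies to it.

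**Theorem 3 (Compression from Data).** *Suppose that $\sigma_{r+1}(P)\le\varepsilon<\theta_k(\delta)$. There is $C=C(k,\varepsilon,\delta)$ such that, if*
$$n\ge C\,\tau_*\,\frac{\pi_{\max}}{\pi_{\min}^2}\,\log^2n,$$
*then the following holds with probability at least $1-2/n$. The method of Theorem 1, applied to $(\tilde P,\tilde\pi)$ with suitable parameters, returns a block chain $\hat Q$ for $\tilde\pi$ with at most $\exp(Cr^{1/k})$ blocks and $\|\hat Q-P\|\le\delta$.*

The required length depends neither on $r$ nor on the number of blocks.

## 6 Summary

A nearly low-rank Markov chain is always close to a Markov model whose size does not depend on the number of states. In the worst case that size is a stretched exponential in $r$, and the exponent falls through $1,\frac12,\frac13,\dots$ as the spectral tail decreases. On this scale, general low-rank chains and membership models are no more compact than a partition of the states. We have not determined the order at the boundary values $\varepsilon=\theta_k(\delta)$, and we have not optimized the constants.

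---

# Supplement

Sections A–C prove the results in the order in which they were stated. The lemmas they use are proved in Section D.

## A Proof of Proposition 1

The objective equals $\max(|\mathbb ET^k|,|\mathbb ET^{k+1}|)$. It is weakly continuous on the compact set of admissible laws, so the infimum is attained. Monotonicity is clear.

Let $\delta'<\delta$ and $\mathbb ET\ge\delta'$. Replace $T$ by $1$ with probability $s=(\delta-\delta')/(1-\delta')$. The mean becomes at least $\delta$, and the objective grows by at most $s$. Hence $0\le\theta_k(\delta)-\theta_k(\delta')\le s$, which gives continuity.

The choice $T\equiv\delta$ gives $\theta_k(\delta)\le\delta^k$. The reverse inequality is immediate for $k=1$ and follows from Jensen's inequality for even $k$.

Let $k\ge3$ be odd. Every admissible $T$ has $\mathbb ET^{k+1}\ge\delta^{k+1}$. Equality forces $T\equiv\delta$, and then $\mathbb ET^k>\delta^{k+1}$. Since the infimum is attained, $\theta_k(\delta)>\delta^{k+1}$.

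Finally let $\delta\le1/3$, and put $a=\delta(2^k+1)/(2^k-2)\le1/2$. Let $T=-2a$ with probability $1/(2^k+1)$, and $T=a$ otherwise. Then $\mathbb ET=\delta$, $\mathbb ET^k=0$, and $\mathbb ET^{k+1}\le3a^{k+1}$. The ratio $(a/\delta)^{k+1}$ equals $(3/2)^4$ for $k=3$ and is at most $e^{3/5}$ for $k\ge5$. So $\theta_k(\delta)\le16\delta^{k+1}$. $\square$

## B Proofs for Results of Section 4

### B.1 Proof of Theorem 1

**(a) One run.** We show that, under (2), Algorithm 1 returns $\mathcal G$ with
$$\|P-\Pi_{\mathcal G}P\|\le\beta+3\gamma,\qquad \log|\mathcal G|\le\frac{60\Lambda}{\gamma^2}\,\big\lceil4\gamma^{-2}\log(1/\gamma)\big\rceil.\tag{3}$$
Neither this argument nor the lemmas use ergodicity.

Put $b=\beta+2\gamma$ and consider one round, with residual $R=(I-\Pi_{\mathcal G})P$. If $S=\{0\}$, then $\|R\|\le b$ and the error bound holds. Otherwise $\|R\|>b$, and $\dim S\le r$ because
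$$\sigma_{r+1}(R)\le\sigma_{r+1}(P)\le\theta_k(\beta)\le\beta<b.$$

We have $S\subseteq\ker\Pi_{\mathcal G}$, and $P^*=R^*$ on this kernel. Thus $\|P^*g\|\ge b\|g\|$ for $g\in S$. Lemma 4 supplies the partition $\mathcal H$ of Step 2, with $\log|\mathcal H|\le60\Lambda/\gamma^2$. Summing over the rounds gives the size bound in (3).

Let $\mathcal G'$ be the refined partition and $R'$ its residual. Take a unit function $g\in\ker\Pi_{\mathcal G'}$, and let $g_S$ be its projection onto $S$. Since $\mathcal G'$ refines $\mathcal H$,
$$\|g_S\|^2=\langle g,\,g_S-\Pi_{\mathcal H}g_S\rangle\le\sqrt{1-\gamma^2/2}\;\|g_S\|.$$
Since $\mathcal G'$ also refines $\mathcal G$, we have $P^*g=R^*g$. Therefore
$$\|P^*g\|^2\le\|R\|^2\|g_S\|^2+b^2(1-\|g_S\|^2)\le b^2+(1-\gamma^2/2)(\|R\|^2-b^2).$$
The supremum of $\|P^*g\|$ over such $g$ is $\|R'\|$, and $R'=0$ if there is no such $g$. So
$$\|R'\|^2-b^2\le(1-\gamma^2/2)(\|R\|^2-b^2).$$
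Initially $\|R\|\le1$. After the prescribed number of rounds, $\|R\|^2\le b^2+\gamma^2$. This proves (3).

**(b) Two runs.** Take $\gamma=(\delta-\beta)/4$, and let $\mathcal G_1$ be the output of the first run. It has $K_1$ blocks, where $\log K_1\le C_\gamma\Lambda$. Here $C_\gamma$ denotes constants depending only on $\gamma$.

The matrix $P'=P^*\Pi_{\mathcal G_1}$ is a transition matrix with invariant distribution $\pi$ and rank at most $K_1$. By Proposition 1, it satisfies (2) with
$$r'=K_1,\qquad k'=2\lceil\log(2K_1)\rceil,\qquad\beta'=\gamma/4,\qquad\eta'=(\beta')^{k'}/2.$$
The corresponding value of $\Lambda$ is
$$\Lambda'=\big(k'+k'\log(1/\beta')+\log2\big)(16K_1)^{1/k'}(\beta')^{-4}\le C_\gamma\log(2K_1).$$
Apply (3) to $P'$ with $\gamma'=\gamma/4$. We get a partition $\mathcal G_2$ with $\log|\mathcal G_2|\le C_\gamma\Lambda$. Taking adjoints in the error bound gives
$$\|\Pi_{\mathcal G_1}P-\Pi_{\mathcal G_1}P\,\Pi_{\mathcal G_2}\|\le\gamma.$$

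Let $Q=\Pi_{\mathcal G_1}P\,\Pi_{\mathcal G_2}$. It is a product of transition matrices that preserve $\pi$, and $\|P-Q\|\le\beta+4\gamma=\delta$. It is a block chain on the common refinement of $\mathcal G_1$ and $\mathcal G_2$, which has at most $\exp(C_\gamma\Lambda)$ blocks. $\square$

**Operation count.** We may assume $r\le p$. The vector in Lemma 1 is found by testing at most $p$ candidates. Lemma 2 selects at most $p$ disjoint nonempty sets, and Lemma 3 makes at most $p$ strict refinements. Lemma 4 calls Lemma 3 $O(p/\gamma^4)$ times, and then reduces a known feasible solution of a linear system to a basic one by Gaussian elimination. This gives the polynomial count stated in Section 4.1.

### B.2 Proof of Theorem 2

Let $T$ attain $\theta_{k+1}(\rho)$, and put $d=\lfloor kr^{1/k}/e\rfloor$. Since $r\ge e^k$, we have $d\ge k$ and $d\ge kr^{1/k}/(2e)$. On $\Omega=\{-1,1\}^d$ define
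$$P_{xy}=2^{-d}\,\mathbb E\prod_{i=1}^d(1+Tx_iy_i).$$
This is a symmetric transition matrix, so $\pi$ is uniform. Some even moment of $T$ is less than one. Hence $|T|<1$ with positive probability, and every entry of $P$ is positive.

The functions $\chi_A(x)=\prod_{i\in A}x_i$ form an orthonormal eigenbasis, with eigenvalues $\mathbb ET^{|A|}$. At most $(ed/k)^k\le r$ sets $A$ have $|A|\le k$. Therefore $\sigma_{r+1}(P)\le\theta_{k+1}(\rho)$.

Let $Q$ be a transition matrix of rank $K$ with $\|P-Q\|\le\delta$, and put $a=\rho-\delta$. Draw $X$ uniformly, and draw $Y$ from row $X$ of $Q$. For each $i$,
$$\mathbb EX_iY_i=\langle\chi_{\{i\}},Q\chi_{\{i\}}\rangle\ge\mathbb ET-\delta\ge a.$$
Jensen's inequality and Lemma 5 give
$$e^{a^2d}\le\mathbb Ee^{a\langle X,Y\rangle}\le\sum_y\Big(\max_xQ_{xy}\Big)\,2^{-d}\sum_xe^{a\langle x,y\rangle}\le K(\cosh a)^d\le Ke^{a^2d/2}.$$
So $\log K\ge a^2d/2$, which proves the theorem. $\square$

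### B.3 Proofs of Corollaries 1 and 2

For Corollary 1, continuity gives $\beta<\delta<\rho<1$ with $\theta_{k+1}(\rho)<\varepsilon<\theta_k(\beta)$. Apply Theorem 1 with $\eta=(\theta_k(\beta)-\varepsilon)/2$, apply Theorem 2, and use (1).

For Corollary 2, first suppose that $\varepsilon_r\le r^{-c}$. Let $\beta=\delta/2$, and let $k$ be the largest even integer not exceeding $c\log r/\log(2/\beta)$. For large $r$ we have $k\asymp\log r$ and $\varepsilon_r\le(\beta/2)^k\le\beta^k/2$. So (2) holds with $\eta=\beta^k/4$, and $\Lambda=O(\log r)$.

If no such $c$ exists, then $\log(1/\varepsilon_r)=o(\log r)$ along a subsequence. Put $\rho=(1+\delta)/2$ and $k=\lceil\log(1/\varepsilon_r)/\log(1/\rho)\rceil$. Along the subsequence, $k=o(\log r)$ and $\theta_{k+1}(\rho)\le\rho^{k+1}\le\varepsilon_r$. Theorem 2 applies, and $kr^{1/k}/\log r\to\infty$. $\square$

## C Proof of Theorem 3

We use the following case of [1, Lemma 7]. There is a universal $C_0$ such that, if $n\ge C_0\tau_*p\log^2n$, then with probability at least $1-2/n$ both of these errors are at most $C_0(\pi_{\max}\tau_*\log^2n/n)^{1/2}$:

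- the Euclidean spectral-norm distance from the empirical frequency matrix of the $n$ observed transitions to $F={\rm diag}(\pi)P$;
- the $\ell_\infty$ distance from the empirical distribution of $X_1,\dots,X_n$ to $\pi$.

Closing the loop changes each error by at most $2/n$. Write $D={\rm diag}(\pi)$ and $\tilde D={\rm diag}(\tilde\pi)$, and note that $\pi_{\max}/\pi_{\min}^2\ge1/\pi_{\min}\ge p$. For any fixed $\zeta\in(0,1)$, a large enough $C$ therefore gives, on this event,
$$\|D^{-1/2}(\tilde F-F)D^{-1/2}\|_2\le\zeta,\qquad\max_x|\tilde\pi_x/\pi_x-1|\le\zeta,$$
where $\|\cdot\|_2$ is the Euclidean spectral norm. This has three consequences.

1. The singular values of $\tilde P$ on $L^2(\tilde\pi)$ are the Euclidean singular values of $\tilde D^{-1/2}\tilde F\tilde D^{-1/2}$. By Weyl's inequality, the $(r+1)$-th is at most $(\varepsilon+\zeta)/(1-\zeta)$.
2. Since $D^{1/2}\tilde PD^{-1/2}=(D\tilde D^{-1})D^{-1/2}\tilde FD^{-1/2}$, we have $\|\tilde P-P\|\le2\zeta/(1-\zeta)$.
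3. The operator norms on $L^2(\pi)$ and $L^2(\tilde\pi)$ differ by a factor of at most $\sqrt{(1+\zeta)/(1-\zeta)}$.

Choose $\beta<\delta'<\delta$ with $\varepsilon<\theta_k(\beta)$, and put $\eta=(\theta_k(\beta)-\varepsilon)/3$. For small $\zeta$, item 1 shows that $(\tilde P,\tilde\pi)$ satisfies (2). Theorem 1 with accuracy $\delta'$ gives $\hat Q$ with the stated number of blocks. By items 2 and 3,
$$\|\hat Q-P\|\le\delta'\sqrt{\frac{1+\zeta}{1-\zeta}}+\frac{2\zeta}{1-\zeta},$$
which is at most $\delta$ for small $\zeta$. $\square$

## D Technical Lemmas

Lemmas 1–4 assume (2) and $0<\gamma\le1/4$. Note that $\Lambda\ge kr^{1/k}\ge\max(1,\log r)$.

The first lemma shows that features which are correlated across a transition must have a preferred direction.

**Lemma 1 (Tensor Lifting).** *Let $u:\Omega\to\mathbb R^m$ satisfy $\|u\|\le1$ and $\|P^*u\|\ge\beta$. Then $u$ takes a nonzero value $a$ such that*
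$$\sum_{x\in J(a)}\pi_x|u(x)|^2\cos(u(x),a)^{2k}\ge\frac{\eta^4}{r},$$
*where $J(a)=\{x:e^{-1/\eta}|a|<|u(x)|<e^{1/\eta}|a|\}$.*

**Proof.** Put $v=P^*u/\|P^*u\|$. Let $(X,Y)$ have law $\pi_xP_{xy}$, and set
$$w=|u(X)||v(Y)|,\qquad c=\cos(u(X),v(Y)).$$
Then $\mathbb Ew\le1$ and $\mathbb E[wc]=\langle u,Pv\rangle=\|P^*u\|\ge\beta$.

Weight the law of $c$ by $w$, and place the missing mass $1-\mathbb Ew$ at zero. This is the law of a random variable in $[-1,1]$ with mean at least $\beta$. By Definition 3, some $j\ge k$ satisfies
$$|\mathbb E[wc^j]|\ge\theta_k(\beta).\tag{4}$$

Define $\Phi:\mathbb R^m\to(\mathbb R^m)^{\otimes j}\otimes L^2(\mathbb R)$ by $\Phi(0)=0$ and
$$\Phi(a)=|a|\,\Big(\frac a{|a|}\Big)^{\otimes j}\otimes\sqrt\eta\;1_{[\log|a|,\ \log|a|+1/\eta]}.$$
Then $|\Phi(a)|=|a|$. For nonzero $a,b$ and $s=\log(|a|/|b|)$,
$$\langle\Phi(a),\Phi(b)\rangle=|a||b|\cos(a,b)^j\,(1-\eta|s|)_+.\tag{5}$$
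Since $|s|\le\cosh s$, the right side differs from $|a||b|\cos(a,b)^j$ by at most $\eta(|a|^2+|b|^2)/2$. Put $U=\Phi\circ u$ and $V=\Phi\circ v$. By (4),
$$|\langle U,PV\rangle|\ge\theta_k(\beta)-\eta.$$

Let $\varphi_i$ and $\psi_i$ be orthonormal bases of left and right singular functions of $P$. Put $U_i=\sum_x\pi_x\varphi_i(x)U(x)$ and $V_i=\sum_y\pi_y\psi_i(y)V(y)$. Then $\sum_i|U_i|^2\le1$ and $\sum_i|V_i|^2=1$. Hence
$$|\langle U,PV\rangle|=\Big|\sum_i\sigma_i\langle U_i,V_i\rangle\Big|\le\Big(\sum_{i\le r}|U_i|^2\Big)^{1/2}+\sigma_{r+1}(P).$$
Together with (2), this gives $\sum_{i\le r}|U_i|^2\ge\eta^2$.

The kernel $H(x,x')=\sum_{i\le r}\varphi_i(x)\varphi_i(x')$ has norm at most $\sqrt r$ in $L^2(\pi\otimes\pi)$. By Cauchy–Schwarz,
$$\eta^2\le\sum_{x,x'}\pi_x\pi_{x'}H(x,x')\langle U(x),U(x')\rangle\le\sqrt r\,\Big(\sum_{x,x'}\pi_x\pi_{x'}\langle U(x),U(x')\rangle^2\Big)^{1/2}.$$
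Using (5) and $j\ge k$, we obtain
$$\frac{\eta^4}r\le\sum_{x'}\pi_{x'}|u(x')|^2\sum_{x\in J(u(x'))}\pi_x|u(x)|^2\cos(u(x),u(x'))^{2k}.$$
The outer weights sum to at most one, so some $a=u(x')\ne0$ has the required property. $\square$

The next lemma finds a clustering that explains an amount of energy proportional to the logarithm of the number of clusters.

**Lemma 2 (One Clustering Step).** *Let $u:\Omega\to\mathbb R^m$ satisfy $\|u\|\le1$ and $\|P^*u\|\ge\beta+\gamma$. There are a number $M\ge2$ and a function $h:\Omega\to\mathbb R^m$ with at most $M$ values such that*
$$\|u\|^2-\|u-h\|^2\ge\frac{\gamma^2\log M}{55\Lambda}.$$

**Proof.** Put $\omega(A)=\sum_{x\in A}\pi_x|u(x)|^2$, so that $\omega(\Omega)\le1$. For integers $l\ge0$, define
$$s_l=2^l\Big(\frac{\eta^4}{2r}\Big)^{1/(2k)},\qquad M_l=\frac3\eta\,4^{(k+1)(l+1)}.$$
Call $A\subseteq\Omega$ a *cap of level $l$* if $\omega(A)\ge1/M_l$ and there is $b_A\ne0$ such that
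$$|b_A|\le|u(x)|\le e|b_A|,\qquad\cos(u(x),b_A)\ge s_l\qquad\text{for all }x\in A.$$

We claim that $\Omega\setminus B$ contains a cap whenever $\omega(B)\le\gamma^2$. Indeed, $u'=u1_{\Omega\setminus B}$ satisfies $\|P^*u'\|\ge\beta+\gamma-\|u1_B\|\ge\beta$. Lemma 1 applied to $u'$ gives a vector $a$ and a set $J(a)\subseteq\Omega\setminus B$ on which its sum is at least $2s_0^{2k}$.

States with $|\cos(u(x),a)|<s_0$ contribute at most $s_0^{2k}$ to that sum. Hence the sets
$$A_l=\{x\in J(a):s_l\le|\cos(u(x),a)|<s_{l+1}\}$$
satisfy $\sum_{l\ge0}4^{k(l+1)}\omega(A_l)\ge1$. For some $l$ we therefore have $\omega(A_l)\ge4^{-k(l+1)}2^{-(l+1)}$.

Split this $A_l$ by the sign of the cosine. Split it further by covering the range of $\log|u(x)|$ with $\lceil2/\eta\rceil\le3/\eta$ unit intervals. One piece has weight at least
$$\frac\eta6\,4^{-k(l+1)}2^{-(l+1)}\ge\frac1{M_l}.$$
This piece is a cap of level $l$, with $b_A$ a suitable multiple of $a$. The claim follows.

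Select disjoint caps one at a time until their total weight exceeds $\gamma^2$. For some $l$, the caps selected at level $l$ have total weight at least $\gamma^22^{-(l+1)}$. There are at most $M_l$ of them. Put $h=s_lb_A$ on each such cap $A$, and $h=0$ elsewhere. For $x\in A$,
$$|u(x)|^2-|u(x)-h(x)|^2\ge s_l^2|b_A|\big(2|u(x)|-|b_A|\big)\ge s_l^2|u(x)|^2/e.$$
Summing gives
$$\|u\|^2-\|u-h\|^2\ge\frac{s_l^2\gamma^2}{2^{l+1}e}\ge\frac{2^l\gamma^2}{4e}\Big(\frac{\eta^4}r\Big)^{1/k}.$$
Take $M=M_l+1$. Then
$$\log M\le\log(4/\eta)+(k+1)(l+1)\log4\le5\cdot2^l\big(k+\log(1/\eta)\big).$$
The lemma follows because $20e<55$. $\square$

Repeating this step captures a fixed fraction of the energy.

**Lemma 3 (Energy Increment).** *Let $u:\Omega\to\mathbb R^m$ satisfy $\|u\|=1$ and $\|P^*u\|\ge\beta+2\gamma$. There is a partition $\mathcal G$ with $\log|\mathcal G|\le55\Lambda/\gamma^2$ and $\|u-\Pi_{\mathcal G}u\|^2\le1-\gamma^2$.*

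**Proof.** Start with one block. As long as $\|\Pi_{\mathcal G}u\|<\gamma$, the residual $u'=u-\Pi_{\mathcal G}u$ satisfies $\|u'\|\le1$ and $\|P^*u'\|\ge\beta+\gamma$. Apply Lemma 2 to $u'$, and refine $\mathcal G$ by the level sets of $h$.

This increases $\log|\mathcal G|$ by at most $\log M$. The function $\Pi_{\mathcal G}u+h$ is constant on the new blocks, so the squared norm of the residual falls by at least $\gamma^2\log M/(55\Lambda)$. These decrements sum to at most one, and each has $M\ge2$. The process therefore stops, with the stated bound on $|\mathcal G|$. $\square$

Lemma 3 controls an average over the coordinates of $u$. The next lemma controls every direction of a subspace at once, while multiplying the number of blocks by only a polynomial in $r$.

**Lemma 4 (Clustering a Subspace).** *Let $S\subseteq L^2(\pi)$ have dimension $m$, where $1\le m\le r$. Suppose that $\|P^*g\|\ge(\beta+2\gamma)\|g\|$ for all $g\in S$. There is a partition $\mathcal H$ with $\log|\mathcal H|\le60\Lambda/\gamma^2$ such that*
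$$\|g-\Pi_{\mathcal H}g\|^2\le(1-\gamma^2/2)\|g\|^2\qquad\text{for all }g\in S.$$

**Proof.** Let the coordinates of $f:\Omega\to\mathbb R^m$ be an orthonormal basis of $S$. For a partition $\mathcal G$, put
$$z_{\mathcal G}=f-\Pi_{\mathcal G}f,\qquad B_{\mathcal G}=\sum_x\pi_xz_{\mathcal G}(x)z_{\mathcal G}(x)^\top,\qquad\Delta_{\mathcal G}=B_{\mathcal G}-(1-\gamma^2)I.$$
Since $0\preceq B_{\mathcal G}\preceq I$, the Frobenius norm satisfies $\|\Delta_{\mathcal G}\|_F^2\le m$.

Let $W\ne0$ be positive semidefinite. The function $u=W^{1/2}f/\sqrt{{\rm tr}\,W}$ has norm one and its coordinates lie in $S$. Lemma 3 gives a partition with at most $K_0=\exp(55\Lambda/\gamma^2)$ blocks such that
$${\rm tr}(W\Delta_{\mathcal G})\le0.\tag{6}$$
For $W=0$, the one-block partition satisfies (6).

*Averaging.* Put $A_0=0$. Given $A_{t-1}$, let $W_{t-1}$ be its positive semidefinite part. Choose $\mathcal G_t$ satisfying (6) for $W_{t-1}$, and set $A_t=A_{t-1}+\Delta_{\mathcal G_t}$.

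The number $\|W_t\|_F$ is the distance from $A_t$ to the negative semidefinite cone. That cone contains $A_{t-1}-W_{t-1}$, so
$$\|W_t\|_F^2\le\|W_{t-1}+\Delta_{\mathcal G_t}\|_F^2\le\|W_{t-1}\|_F^2+m.$$
Take $L=\lceil4m/\gamma^4\rceil$. Then $A_L/L\preceq\sqrt{m/L}\;I\preceq(\gamma^2/2)I$. Equivalently,
$$\bar B:=\frac1L\sum_{t=1}^LB_{\mathcal G_t}\preceq(1-\gamma^2/2)I.$$

*Rounding.* Consider the following system in variables $q_{xt}\ge0$:
$$\sum_tq_{xt}=1\quad(x\in\Omega),\qquad\sum_{x,t}q_{xt}\,\pi_x\,z_{\mathcal G_t}(x)z_{\mathcal G_t}(x)^\top=\bar B.$$
It has at most $p+m^2$ equations, and $q_{xt}\equiv1/L$ solves it. A basic feasible solution has at most $p+m^2$ nonzero entries. Every state has at least one nonzero entry, so at most $m^2$ states have more than one.

Make each of those states a singleton block, and put $h(x)=f(x)$ there. Every other state $x$ has a unique index $t(x)$ with $q_{x,t(x)}=1$. Group these states by the pair consisting of $t(x)$ and the block of $\mathcal G_{t(x)}$ that contains $x$, and put $h(x)=(\Pi_{\mathcal G_{t(x)}}f)(x)$.

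This defines a partition $\mathcal H$ on whose blocks $h$ is constant. Moreover,
$$\sum_x\pi_x(f(x)-h(x))(f(x)-h(x))^\top\preceq\bar B,$$
because the left side arises from the matrix equation above by deleting positive semidefinite terms. For $g=c^\top f$ we conclude that
$$\|g-\Pi_{\mathcal H}g\|^2\le\|c^\top(f-h)\|^2\le(1-\gamma^2/2)\|g\|^2.$$
Finally, $|\mathcal H|\le LK_0+m^2\le6r^2\gamma^{-4}K_0$. Since $\Lambda\ge\max(1,\log r)$ and $\gamma\le1/4$, this gives $\log|\mathcal H|\le60\Lambda/\gamma^2$. $\square$

The last lemma is a standard consequence of choosing a basis of maximal volume. It is the step where the lower bound combines the rank of $Q$ with its nonnegativity.

**Lemma 5 (Column Maxima).** *If $Q$ is a transition matrix of rank $K$, then $\sum_y\max_xQ_{xy}\le K$.*

**Proof.** Choose rows $x_1,\dots,x_K$ that span a parallelepiped of maximal volume. By Cramer's rule, every row is a linear combination of these with coefficients in $[-1,1]$. The entries are nonnegative, so $Q_{xy}\le\sum_{i=1}^KQ_{x_iy}$ for all $x,y$. Maximize over $x$ and sum over $y$. $\square$
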